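\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\eps}{\varepsilon}

\title[On stable feature attributions of tree-based models]{On stable feature attributions of tree-based models:\\ existence and uniqueness}
\author{Claude}
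\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marginal Shapley values of a tree ensemble depend only on the function it computes, give nothing to unused features, and, for oblivious trees, can be tabulated from the leaf weights. However, two models that nearly agree on the data may be explained very differently, and the defect grows with the number of features. We show that it can be removed without giving up any of these properties. Among all linear, efficient and symmetric rules that have them, exactly one keeps a bounded $L^2$ Lipschitz constant, at every fixed depth, as independent groups of dependent features are added. It is the Shapley value of a game built from Wick products, and it differs from the marginal one from depth three on. Under a per-feature overlap condition, this rule is stable whenever any carrier-dependent method is, even one designed for the distribution at hand, and we characterize the distributions for which this happens. They include ferromagnetic Ising models up to the uniqueness threshold. For weakly dependent features the bound is also independent of the depth, while that of marginal Shapley values can be exponential. The look-up table of an oblivious tree with $L$ leaves takes $O(L^{\log_2 3}\log L)$ operations and no background dataset.
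\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and summary of results}
Tree ensembles are the standard models for tabular data, and in lending or medicine their individual predictions have to be explained. The usual tool is the Shapley value \cite{Shapley} of one of two games. For features $\mathbf X=(X_1,\dots,X_n)$ with law $P$ and a model $f$, these are the \emph{marginal} and \emph{conditional} games
\[
v^{\ME}(S)(\mathbf x)=\E[f(\mathbf x_S,\mathbf X_{-S})],\qquad
v^{\CE}(S)(\mathbf x)=\E[f(\mathbf X)\mid \mathbf X_S=\mathbf x_S].
\]
The first is called \emph{true to the model} and the second \emph{true to the data} \cite{Chen}. Under the first, a feature that $f$ does not use receives zero. The second is \emph{stable}: models that are close in $L^2(P)$ have explanations that are close in $L^2(P)$ \cite{MKFR}. Stability matters whenever a model is retrained, or is only an estimate of a regression function. Each game lacks the virtue of the other \cite{Janzing,MKFR}.

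Filom, Miroshnikov, Kotsiopoulos and Ravi Kannan \cite{FMKR} made the case for the marginal game on tree ensembles. Unlike path-dependent TreeSHAP \cite{Lundberg}, its Shapley values do not depend on how $f$ is implemented. They can be computed tree by tree, from the few features that each tree uses, and are constant on the cells of the tree's grid. For the oblivious trees of CatBoost they are determined by leaf values and leaf weights, so they can be stored in look-up tables. We call an attribution rule with these properties \emph{tabular} (Definition~\ref{def:tabular}).

This paper asks whether a tabular rule can also be stable. For a fixed law with full support on a finite set, every linear map is bounded. The real question is how the Lipschitz constant depends on the number of features. Our results are as follows.
\begin{itemize}
\item[$\blacktriangleright$] The constant of marginal Shapley values can grow like $\sqrt n$ for trees of depth three, and exponentially for deep trees. This happens even if the features form independent pairs with an arbitrarily small correlation (Example~\ref{ex:marginal}).
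\item[$\blacktriangleright$] \emph{Exactly one} tabular rule has a constant that stays bounded, at every fixed depth, as independent copies of a group of features are added (Theorem~\ref{thm:unique}). We call it the \emph{Wick Shapley value} and denote it by $\Psi$. The competing rules are not assumed to come from a game.
\item[$\blacktriangleright$] Under a per-feature overlap condition, $\Psi$ has a dimension-free constant \emph{whenever any carrier-dependent method has one}. This happens if and only if the variance of every ensemble of the given depth is comparable to the sum of its feature importances (Theorem~\ref{thm:stable} and Corollary~\ref{cor:iff}). The dependence need not be weak.
\item[$\blacktriangleright$] If the dependence is weak, the constant of $\Psi$ is bounded independently of both the dimension and the depth (Theorem~\ref{thm:deep}).
\item[$\blacktriangleright$] For an oblivious tree with $L$ leaves, the whole table of $\Psi$ costs $O(L^{\log_23}\log L)$ operations and a query costs $O(\log L)$ (Proposition~\ref{prop:tables}). The corresponding costs in \cite{FMKR} are $O(L^{\log_26}\log L)$ and $O(\log L)$.
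\end{itemize}

\begin{table}[ht]
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
& Implementation & Zero for unused & Tables from & Stable as\\
& invariant & features & leaf weights & $n\to\infty$\\
\hline
Path-dependent TreeSHAP & no & if never split on & yes & N/A\\
Conditional Shapley & yes & no & no & yes\\
Marginal Shapley & yes & yes & yes & no\\
Wick Shapley & yes & yes & yes & yes\\
\hline
\end{tabular}
\medskip
\caption{Attribution rules for ensembles of oblivious trees. The last column refers to the laws covered by Corollary~\ref{cor:iff} or Theorem~\ref{thm:deep}.}
\end{table}

The results have three limits. The general bounds grow quickly with the depth, and Example~\ref{ex:sharp} shows that exponential growth does occur for strongly dependent features. The same example shows that the bounds must deteriorate as the overlap shrinks. Finally, the uniqueness theorem concerns trees that may split on any subset of a feature's values, as is done for categorical features. We make no uniqueness claim for threshold splits alone.

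\subsection{Outline}
Section~\ref{sec:prelim} fixes the notation, reviews earlier work and states the axioms. Section~\ref{sec:main} begins with the instability of marginal Shapley values, then constructs $\Psi$ and states the three theorems. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic conventions and notation}
\begin{itemize}
\item The features are indexed by a finite set $N$ of size $n$, and $-S=N\setminus S$. Feature $j$ takes values in a finite set $\X_j$ with at least two elements, such as its categories or histogram bins.
\item A \emph{law} $P$ is a probability measure with full support on $\X=\prod_j\X_j$. Its marginals are $P_S$ and $P_j$, and $\pi_S=\bigotimes_{j\in S}P_j$.
\item The symbols $\E$, $\Var$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $P$. We write $\|\cdot\|_S$ for the norm of $L^2(\pi_S\otimes P_{-S})$, and $\|\cdot\|_j$ when $S=\{j\}$.
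\item $\F$ is the space of real functions on $\X$, and $\F(U)$ consists of those that depend only on $\mathbf x_U$. We set $\F_d=\sum_{|U|\le d}\F(U)$.
\item A split of a tree tests whether $x_j$ lies in a given subset of $\X_j$. A tree is \emph{oblivious} if each level uses a single split. Then $\F_d$ is exactly the set of functions computed by ensembles of trees of depth at most $d$, oblivious or not.
\item $E_Tf$ is obtained by integrating the coordinates in $T$ against $P_T$, so that $v^{\ME}(S)=E_{-S}f$. We put
\[
R_j=E_{\{j\}},\quad \partial_j=I-R_j,\quad R_S=\prod_{j\in S}R_j,\quad \partial_S=\prod_{j\in S}\partial_j,\quad \Pi_S=\partial_SR_{-S}.
\]
The $\Pi_S$ are the Hoeffding projections of the product law $\pi_N$. They sum to $I$, and $R_{-S}=\sum_{U\subseteq S}\Pi_U$.
\end{itemize}

\subsection{A review of earlier work}
Our notion of stability comes from Miroshnikov et al.\ \cite{MKFR}. They prove that conditional Shapley values are $1$-Lipschitz in $L^2(P)$, that marginal ones can be unbounded, and that stability returns if independent groups of features are treated as single players. Slack et al.\ \cite{Slack} exploit the instability to disguise a model.

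Marginal Shapley values are tied to a functional decomposition in \cite{HMW}. A different decomposition for dependent features is the hierarchically orthogonal one of Stone and Hooker \cite{Stone,Hooker}. The closest work on trees is B\'enard's TreeHFD \cite{Benard}, which computes it on the grid of each tree. Its output depends on those grids, and its error bound contains a discretization term and assumes global bounds on the joint density. Fast algorithms for marginal values of general trees are given in \cite{NW,WNB}.

We borrow several tools. Wick products, or multivariate Appell polynomials, are classical \cite{AT}, and so are cumulant measures \cite{Streitberg}. Iterating a Poincar\'e inequality until only expected derivatives remain is a device from higher-order concentration \cite{AW,GSS}. Comparing commuting operators through their imaginary powers goes back to Dore and Venni \cite{DV}. Invariance under recoding of the variables is used as an axiom in cost sharing \cite{Sprumont}.

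\subsection{Attribution rules for tree ensembles}

\begin{definition}
A \emph{method} for $P$ is a family $B=(B_i)_{i\in N}$ of linear maps $\F\to\F$ such that
\[
\sum_iB_if=f-\E f\quad\text{(efficiency)},\qquad B_if=0\ \text{ for }f\in\F(N\setminus\{i\})\quad\text{(null player)}.
\]
It is \emph{local} if $B_i\F(U)\subseteq\F(U)$ for all $i$ and $U$. For $\eps\in[-1,1]^N$ put $B_\eps=\sum_i\eps_iB_i$. The \emph{stability constant} of $B$ at depth $d\ge1$ is
\[
K_d(B)=\max\big\{\|B_\eps f\| : f\in\F_d,\ \Var f=1,\ \eps\in[-1,1]^N\big\}.
\]
\end{definition}

A method acts on functions, so it is implementation invariant. Locality is a weak form of carrier dependence: the explanation does not involve features that the model ignores. If $f,g\in\F_d$, then their attributions to any feature, or to any group of features, differ in norm by at most $K_d(B)\|f-g\|$. Efficiency gives $K_d(B)\ge1$, and averaging over random signs gives
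\begin{equation}\label{eq:column}
\sum_i\|B_if\|^2\le K_d(B)^2\Var f\qquad(f\in\F_d).
\end{equation}

\begin{definition}\label{def:tabular}
A \emph{tabular rule} assigns a method $B^P$ to every law $P$, with any number of features and values, subject to three conditions.
\begin{enumerate}
\item[(T1)] \emph{Symmetry.} Renaming the features renames the attributions.
\item[(T2)] \emph{Carrier dependence.} If $f\in\F(U)$ and $i\in U$, then $B^P_if=B^{P_U}_if$.
\item[(T3)] \emph{Merging of values.} If $\sigma=(\sigma_j)_{j\in N}$ is a product of surjections $\sigma_j:\X_j\to\mathcal Y_j$, then $B_i^P(g\circ\sigma)=(B_i^{\sigma_*P}g)\circ\sigma$ for every $g$.
\end{enumerate}
\end{definition}

To read these conditions, take a tree, let $U$ be the set of features it uses, and let $\sigma$ send a point to its cell in the grid cut by all the splits. They say that the attributions of the tree are constant on the cells, and are determined by the values and probabilities of the cells. For an oblivious tree the cells are the reachable leaves. The marginal Shapley value, which we denote by $\varphi^{\ME}$, is a tabular rule; compare with \cite[Sections 3.2--3.4]{FMKR}. The methods of a tabular rule are local.

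\subsection{Two measures of dependence}
We say that $P$ has \emph{overlap} $b\in(0,1]$ if
\begin{equation}\label{eq:overlap}
b\le\frac{P(x_j\mid \mathbf x_{-j})}{P_j(x_j)}\le\frac1b\qquad\text{for all }j\text{ and }\mathbf x.
\end{equation}
This concerns one feature at a time. Unlike a bound on the joint density, it does not worsen when independent groups of features are put side by side.

The \emph{total importance} of a model is
\[
\I(f)=\sum_j\|\partial_jf\|_j^2 .
\]
The $j$th term is the expected variance of the prediction when feature $j$ is redrawn from its marginal law. Up to normalization it is the marginal total Sobol index, one of the components of permutation importance \cite{BDS}. Define
\[
\Lambda_d(P)=\max_f\frac{\Var f}{\I(f)}\Big/\min_f\frac{\Var f}{\I(f)},
\]
where $f$ runs over the nonconstant elements of $\F_d$. For binary features, $\Lambda_1$ is the condition number of the correlation matrix.

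\section{Main results}\label{sec:main}

\subsection{Marginal Shapley values are not stable}
Let $u_j=u_j(x_j)$, $j=1,2,3$, have mean zero, and put $c_{jk}=\E[u_ju_k]$ and $c=\E[u_1u_2u_3]$. The marginal game of $u_1u_2u_3$ equals $c$ on $\varnothing$, equals $c_{23}u_1$ on $\{1\}$, and vanishes on pairs. Hence
\begin{equation}\label{eq:threeME}
\varphi^{\ME}_1(u_1u_2u_3)=\tfrac13(u_1u_2u_3-c)+\tfrac16(2c_{23}u_1-c_{13}u_2-c_{12}u_3).
\end{equation}

\begin{example}\label{ex:marginal}
Let the features be a fair sign $s$ and $m$ pairs $(Y_l,Y_l')$ of fair signs with $\E[Y_lY_l']=r$, where $0<|r|<1$. The pairs and $s$ are independent. Consider the ensemble of depth three
\[
f=s\sum_{l=1}^m(Y_lY_l'-r),\qquad \Var f=m(1-r^2).
\]
By \eqref{eq:threeME}, $\varphi_s^{\ME}f=\frac13f-\frac{mr}3s$. Since $f$ and $s$ are orthogonal,
\[
K_3(\varphi^{\ME})\ge\tfrac13|r|\sqrt m .
\]
For instance, the bounded model $s+\frac{3}{rm}f$ tends to $s$ in $L^2(P)$ as $m\to\infty$. Its predictions are eventually dictated by $s$, yet the marginal Shapley value of $s$ is $\frac1{rm}f$, which tends to zero. For deep trees we show in Appendix~\ref{app:ex} that
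\begin{equation}\label{eq:expME}
K_{2m+1}(\varphi^{\ME})\ge\tfrac12(1+r^2/9)^{m/2}.
\end{equation}
\end{example}

The cause is that $\E\,v^{\ME}(S)\ne\E f$ when $S$ separates dependent features. These small biases add up over the ensemble, while the fluctuations of the trees cancel.

\subsection{The Wick game and its look-up tables}
Keep only the top-order part of each marginal expectation, and add these parts:
\[
\hat f_S=\partial_SE_{-S}f,\qquad Wf=\sum_{S\subseteq N}\hat f_S .
\]
Thus $\Pi_SWf=\hat f_S$. For functions $u_j(x_j)$ of mean zero, the definition gives
\begin{equation}\label{eq:W}
W\prod_{j\in U}u_j=\sum_{S\subseteq U}\E\Big[\prod_{j\in U\setminus S}u_j\Big]\prod_{j\in S}u_j .
\end{equation}
Such products span $\F$, so $W$ is triangular with unit diagonal, and hence invertible. Its inverse sends $\prod_ju_j$ to the Wick product of the $u_j$.

\begin{definition}
The \emph{Wick game} of $f$ is $v^W(S)=W^{-1}R_{-S}Wf=\sum_{U\subseteq S}W^{-1}\hat f_U$. Its Shapley values are
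\[
\Psi_if=W^{-1}\sum_{S\ni i}\frac{\hat f_S}{|S|}.
\]
\end{definition}

Since $R_NWf=\E f$, this game has $\E\,v^W(S)=\E f$ for every $S$. From \eqref{eq:W} one sees that $\Psi=\varphi^{\ME}$ if the features are independent, and that the two always agree on $\F_2$. The first difference is that the last term of \eqref{eq:threeME} is doubled:
\[
\Psi_1(u_1u_2u_3)=\tfrac13(u_1u_2u_3-c)+\tfrac13(2c_{23}u_1-c_{13}u_2-c_{12}u_3).
\]
In Example~\ref{ex:marginal} this gives $\Psi_sf=\frac13f$, and the large term is gone.

\begin{algorithm}\label{alg}
The input is a grid $\prod_{j=1}^k\{0,\dots,g_j-1\}$ with a value and a probability for each cell. Let $e_{j,0}=1$ and $e_{j,a}=\mathbf 1_{x_j=a}-P_j(a)$ for $a\ge1$, and put $e_\alpha=\prod_je_{j,\alpha_j}$.
\begin{enumerate}
\item Compute all moments $\E e_\alpha$, and expand $f$ in the basis $(e_\alpha)$.
\item Apply $W$, using \eqref{eq:W}.
\item For each $i$, multiply the coefficient of $e_\alpha$ by $1/|\{j:\alpha_j\ne0\}|$ if $\alpha_i\neq0$, and by $0$ otherwise. Apply $W^{-1}$ by back substitution, and store the values of the result on the cells.
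\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:tables}
$\Psi$ is a tabular rule. On a grid with $k$ features and $G$ cells, Algorithm~\ref{alg} computes all its values in $O(kG^{\log_23})$ arithmetic operations. In particular, the table of an oblivious tree with $L$ leaves costs $O(L^{\log_23}\log L)$ operations, after which a query costs $O(\log L)$.
\end{proposition}

A general tree of depth $d$ can be treated one leaf at a time, as in \cite{NW}. Each leaf has a grid of at most $2^d$ cells, so given their probabilities the cost is $O(d\,3^d)$ per leaf. The output is a polynomial in the cell probabilities. It therefore also makes sense for empirical weights with empty cells.

\subsection{Wick Shapley values are stable whenever a local method is}

\begin{theorem}\label{thm:stable}
Let $P$ be a law with overlap $b$, on any number of features, and let $d\ge1$.
\begin{enumerate}
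\item One has $K_d(\Psi)\le\Lambda_d(P)^{d/2}$.
\item If some local method $B$ for $P$ has $K_d(B)\le K$, then
\[
K_d(\Psi)\le C\quad\text{and}\quad\Lambda_d(P)\le C^2,\qquad\text{where }C=(2dK^2/b)^{d(d+1)/2}.
\]
\item Suppose $N$ is partitioned into $q$ classes, and the features of each class are conditionally independent given all features outside it. If, for some $\lambda>0$,
\begin{equation}\label{eq:gap}
\lambda\Var f\le\sum_j\E\Var(f\mid\mathbf X_{-j})\qquad(f\in\F_d),
\end{equation}
then $\Lambda_d(P)\le qd/(\lambda b^2)$. If instead some method $B$, local or not, has $K_d(B)\le K$, then $\Lambda_d(P)\le qdK^2/b^2$.
\end{enumerate}
\end{theorem}

A proof is given in Appendix~\ref{app:stable}. No bound involves the number of features, of trees, or of values of a feature. The method in part (2) may be designed for $P$ and need not be tabular. Since $\Psi$ is local, parts (1) and (2) give a characterization.

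\begin{corollary}\label{cor:iff}
Fix $d$, and let $\mathcal P$ be a family of laws with a common overlap $b>0$. The following are equivalent:
\begin{enumerate}
\item the laws in $\mathcal P$ admit local methods with uniformly bounded $K_d$;
\item $\sup_{P\in\mathcal P}\Lambda_d(P)<\infty$;
\item $\sup_{P\in\mathcal P}K_d(\Psi^P)<\infty$.
\end{enumerate}
\end{corollary}

\begin{example}
The partition in Theorem~\ref{thm:stable}(3) exists for every Markov random field on a graph of maximum degree $\Delta$, with $q=\Delta+1$ colour classes. Consider ferromagnetic Ising models on such graphs, with couplings at most $\beta$ and arbitrary external fields. They have overlap $e^{-4\beta\Delta}$. Mossel and Sly \cite[Theorem 1]{MS} proved that if $(\Delta-1)\tanh\beta<1$, then the continuous-time Glauber dynamics has spectral gap at least some $\lambda(\Delta,\beta)>0$. This is \eqref{eq:gap}. So up to this threshold, $K_d(\Psi)$ is bounded in terms of $d$, $\Delta$ and $\beta$ alone.
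\end{example}

\begin{remark}
The proof uses only one fact about the Shapley value: the shares of a term $W^{-1}\hat f_S$ are nonnegative and sum to at most one. The same bounds therefore hold for the Banzhaf and Owen values of the Wick game.
\end{remark}

\subsection{Exactly one tabular rule is stable}
Let $Q^{\otimes m}$ denote the law of $m$ independent groups of features, each with law $Q$. This is about the mildest way in which the dimension can grow, and it already rules out every competitor.

\begin{theorem}\label{thm:unique}
A tabular rule $B$ satisfies
\[
\sup_mK_d\big(B^{Q^{\otimes m}}\big)<\infty\qquad\text{for every law $Q$ and every $d$}
\]
if and only if $B=\Psi$. For every other tabular rule there are $Q$, $d$ and $c>0$ such that $K_d(B^{Q^{\otimes m}})\ge c\sqrt m$ for all $m$.
\end{theorem}

The proof is in Appendix~\ref{app:unique}. Thus the behaviour in Example~\ref{ex:marginal} is shared by all tabular rules but one. In particular, it is not cured by using the product of the marginals as the background.

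\subsection{Weak dependence: ensembles of arbitrary depth}
The \emph{cumulant measures} $\kappa_T$ are the signed measures on $\prod_{j\in T}\X_j$ defined recursively by
\begin{equation}\label{eq:cumulant}
P_U=\sum_{\mathsf p}\ \bigotimes_{T\in\mathsf p}\kappa_T ,
\end{equation}
where $\mathsf p$ runs over the partitions of $U$. Thus $\kappa_{\{j\}}=P_j$ and $\kappa_{\{j,k\}}=P_{\{j,k\}}-P_j\otimes P_k$. The measure $\kappa_T$ vanishes if $T$ splits into two independent nonempty parts \cite{Streitberg}. For a law with overlap $b$, set
\[
\eta=\max_j\sum_{T\ni j,\ |T|\ge2}2|T|\,b^{-|T|}\max\frac{|\kappa_T|}{\pi_T}.
\]

\begin{theorem}\label{thm:deep}
If $\eta<1$, then for every number of features and every depth $d$,
\[
K_d(\Psi)\le 9\,\frac{1+\eta}{1-\eta}.
\]
\end{theorem}

See Appendix~\ref{app:deep} for the proof. In Example~\ref{ex:marginal} one can take $b=1-|r|$, which gives $\eta=4|r|/(1-|r|)^2$. For $|r|\le0.1$ the constant of $\Psi$ is therefore at most $27$ on all models, in contrast with \eqref{eq:expME}. Some hypothesis of weak dependence is needed.

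\begin{example}\label{ex:sharp}
Replace the pairs of Example~\ref{ex:marginal} by pairs of bits that equal $(1,0)$ with probability $\delta$, the other three values being equally likely. For small $\delta$ and even $m$,
\[
K_{2m+1}(\Psi)\ge\tfrac12(50\sqrt\delta)^{-m}.
\]
The computation is in Appendix~\ref{app:ex}.
\end{example}

\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:tables}}
Write $\Psi_i=W^{-1}\phi_iW$ with $\phi_i=\sum_{S\ni i}\Pi_S/|S|$. By \eqref{eq:W}, $W$ maps each $\F(U)$ bijectively onto itself, and acts there as the operator defined by $P_U$. The same formula shows that $W^P(g\circ\sigma)=(W^{\sigma_*P}g)\circ\sigma$, and that $W$ commutes with renaming. Hence $W^{-1}$ has these properties too. The $\phi_i$ clearly satisfy (T1)--(T3) and kill $\F(N\setminus\{i\})$, so the $\Psi_i$ do as well. Finally,
\[
\sum_i\Psi_if=W^{-1}(Wf-\hat f_\varnothing)=f-\E f .
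\]

Step (1) of the algorithm, and each conversion back to cell values, is a tensor product of $k$ one-dimensional maps. The $j$th map costs $O(g_j)$ on a vector of length $g_j$, so each such conversion costs $O(kG)$. By \eqref{eq:W}, the matrix of $W$ in the basis $(e_\alpha)$ has at most
\[
\sum_\alpha2^{|\{j:\alpha_j\ne0\}|}=\prod_j(2g_j-1)\le G^{\log_23}
\]
nonzero entries, each a moment from step (1). Here we used $2g-1\le g^{\log_23}$ for $g\ge2$. One multiplication and $k$ back substitutions thus cost $O(kG^{\log_23})$. An oblivious tree has $G\le L$ and $k\le\log_2L$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}
Condition \eqref{eq:overlap} says that $b\,P_j\otimes P_{-j}\le P\le b^{-1}P_j\otimes P_{-j}$. Summing out coordinates shows that it passes to all marginals. Hence
\begin{equation}\label{eq:norms}
\|h\|_S\le b^{-|S\triangle S'|/2}\|h\|_{S'}\qquad(S,S'\subseteq N).
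\end{equation}
Put $a_k(f)=\sum_{|S|=k}\|\hat f_S\|_N^2$. The operator $\Psi_\eps$ removes $\hat f_\varnothing$ and multiplies every other $\hat f_S$ by $|S|^{-1}\sum_{i\in S}\eps_i\in[-1,1]$. Therefore
\begin{equation}\label{eq:mult}
\Psi_\eps\F_d\subseteq\F_d,\qquad\E\Psi_\eps f=0,\qquad a_k(\Psi_\eps f)\le a_k(f).
\end{equation}
So it suffices to compare $\Var f$ with the numbers $a_k(f)$.

\begin{lemma}\label{lem:iterate}
Let $0\le A'\le A$, and suppose $A'\,\I(f)\le\Var f\le A\,\I(f)$ on $\F_d$. Then for $f\in\F_d$,
\[
\sum_{k=1}^dk!\,(A')^ka_k(f)\le\Var f\le A\,\I(f)\le\sum_{k=1}^dk!\,A^ka_k(f).
\]
\end{lemma}

\begin{proof}
Let $\I_k=\sum_{|S|=k}\|\partial_Sf\|_S^2$, so that $\I_1=\I(f)$ and $\I_{d+1}=0$. Fix $S$ with $|S|=k$ and a value $\mathbf x_S$. The function $h=\partial_Sf(\mathbf x_S,\cdot)$ lies in $\F_d$ and has mean $\hat f_S(\mathbf x_S)$. Hence
\[
A'\,\I(h)\le\|h\|^2-\hat f_S(\mathbf x_S)^2\le A\,\I(h).
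\]
When $\mathbf x_S$ is drawn from $\pi_S$, the average of $\|h\|^2$ is $\|\partial_Sf\|_S^2$, and that of $\I(h)$ is $\sum_{j\notin S}\|\partial_{S\cup\{j\}}f\|^2_{S\cup\{j\}}$. Summing over $S$ gives
\[
a_k(f)+(k+1)A'\,\I_{k+1}\le\I_k\le a_k(f)+(k+1)A\,\I_{k+1}.
\]
Iterate this for $k=1,\dots,d$, and use $A'\,\I_1\le\Var f\le A\,\I_1$.
\end{proof}

\begin{proof}[Proof of part (1)]
Take the best constants $A,A'$, so that $A/A'=\Lambda_d\ge1$. By the lemma and \eqref{eq:mult},
\[
\|\Psi_\eps f\|^2\le\sum_{k=1}^dk!\,A^ka_k(f)\le\Lambda_d^d\sum_{k=1}^dk!\,(A')^ka_k(f)\le\Lambda_d^d\Var f.\qedhere
\]
\end{proof}

The next lemma extracts information about $P$ from an unknown stable method.

\begin{lemma}\label{lem:extract}
Let $B$ be a method with $K_d(B)\le K$. Put $A=K^2/b$ and $\gamma_m=m!\,A^m$.
\begin{enumerate}
\item[(a)] $\Var f\le A\,\I(f)$ for $f\in\F_d$.
\item[(b)] If $B$ is local, then $a_m(f)\le\gamma_m\|f\|^2$ for $0\le m\le d$ and $f\in\F_m$.
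\end{enumerate}
\end{lemma}

\begin{proof}
(a) The null-player property gives $B_if=B_i\partial_if$. With independent random signs $\eps_j$,
\[
f-\E f=\sum_iB_i\partial_if=\E_\eps\Big[B_\eps\sum_j\eps_j\partial_jf\Big].
\]
Each $\partial_jf$ is in $\F_d$. So $\Var f\le K^2\sum_j\|\partial_jf\|^2$, which is at most $A\,\I(f)$ by \eqref{eq:norms}.

(b) We use induction on $m$; the case $m=0$ is trivial. Let $m\ge1$ and write $f=\sum_{|U|\le m}f_U$ with $f_U\in\F(U)$. If $|S|=m$, then $\partial_Sf$ depends only on $\mathbf x_S$, so $\hat f_S=\partial_Sf$. Moreover,
\[
B_if=\sum_{U\ni i}B_if_U\qquad\text{with }B_if_U\in\F(U).
\]
If $i\notin S$, no set $U$ in this sum contains $S$, and so $\partial_SB_if=0$. Efficiency now gives $\partial_Sf=\sum_{i\in S}\partial_SB_if$. By the Cauchy--Schwarz inequality,
\[
a_m(f)\le m\sum_i\ \sum_{S\ni i,\,|S|=m}\|\partial_SB_if\|_N^2 .
\]
For fixed $i$ and $x_i$, the function $h=(\partial_iB_if)(x_i,\cdot)$ lies in $\F_{m-1}$. The inner sum is the average of $a_{m-1}(h)$ over $x_i\sim P_i$. By the induction hypothesis and \eqref{eq:norms}, it is at most
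\[
\gamma_{m-1}\|\partial_iB_if\|_i^2\le\gamma_{m-1}\|B_if\|_i^2\le\gamma_{m-1}b^{-1}\|B_if\|^2 .
\]
Summing over $i$ with \eqref{eq:column} gives $a_m(f)\le mA\gamma_{m-1}\|f\|^2$.
\end{proof}

\begin{proof}[Proof of part (2)]
Keep $A$ and $\gamma_m$ as in Lemma~\ref{lem:extract}; note that $\gamma_m\ge1$. Lemma~\ref{lem:iterate} applies with this $A$ and $A'=0$. For $f\in\F_d$ put
\[
f_m=W^{-1}\sum_{1\le|S|\le m}\hat f_S\in\F_m ,
\]
so that $f_d=f-\E f$. For $1\le m\le d$, apply Lemma~\ref{lem:iterate} to $f_m-f_{m-1}$, which has mean zero, and Lemma~\ref{lem:extract}(b) to $f_m$:
\[
\|f_m-f_{m-1}\|^2\le\gamma_ma_m(f)\le\gamma_m^2\|f_m\|^2 .
\]
It follows that $\|f_{m-1}\|\le2\gamma_m\|f_m\|$. Since $2\gamma_l\le(2dA)^l$ for $1\le l\le d$,
\[
\sum_{m=1}^d\gamma_ma_m(f)\le\sum_{m=1}^d4^{d-m}\prod_{l=m}^d\gamma_l^2\ \Var f\le\prod_{l=1}^d(2\gamma_l)^2\ \Var f\le C^2\Var f .
\]
By Lemma~\ref{lem:iterate} and \eqref{eq:mult}, the left side bounds both $\|\Psi_\eps f\|^2$ and $A\,\I(f)$. The first bound gives $K_d(\Psi)\le C$. The second gives $A/C^2\le\Var f/\I(f)\le A$, so $\Lambda_d\le C^2$.
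\end{proof}

\begin{proof}[Proof of part (3)]
Let $\mathcal E(f)$ be the right side of \eqref{eq:gap}. A variance is the least mean square distance to a constant, so \eqref{eq:overlap} gives $b\,\I(f)\le\mathcal E(f)\le\I(f)/b$.

Let $J$ be one of the classes and let $f\in\F_d$. Given $\mathbf X_{-J}$, the features in $J$ are independent, and the Hoeffding decomposition of $f$ in them has only terms of order at most $d$. A term of order $k$ contributes its squared norm to exactly $k$ of the conditional variances. Hence
\[
\sum_{j\in J}\E\Var(f\mid\mathbf X_{-j})\le d\,\E\Var(f\mid\mathbf X_{-J})\le d\Var f .
\]
Adding the classes gives $\Var f\ge\frac b{qd}\,\I(f)$. In the other direction, \eqref{eq:gap} gives $\Var f\le\I(f)/(\lambda b)$, and Lemma~\ref{lem:extract}(a) gives $\Var f\le K^2\,\I(f)/b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
\emph{Existence.} A law $Q$ has some overlap $b>0$. It also satisfies \eqref{eq:gap} on all of $\F$ for some $\lambda>0$, because the right side vanishes only on constants. The law $Q^{\otimes m}$ has the same overlap. It satisfies \eqref{eq:gap} with the same $\lambda$, by the Efron--Stein inequality applied to the $m$ groups. The $m$ copies of each feature form a class as in Theorem~\ref{thm:stable}(3). Parts (1) and (3) of that theorem bound $K_d(\Psi^{Q^{\otimes m}})$ independently of $m$.

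\smallskip
\emph{Uniqueness.} Let $B$ be a tabular rule and put $Z=B-\Psi$. Then $Z$ satisfies (T1)--(T3) and the null-player property, and $\sum_iZ_i=0$. Fix $N$ and $i\in N$.

\smallskip
\emph{Step 1: for each $P$ and $U\subseteq N$ there is a unique linear functional $\mu_U^P$ on $\F(-U)$ with}
\begin{equation}\label{eq:structure}
\Pi_UZ_i^P(ug)=\mu_U^P(g)\,\partial_Uu\qquad(u\in\F(U),\ g\in\F(-U)).
\end{equation}
Fix $j$ and $h\in\F(N\setminus\{j\})$. For $a\in\X_j$ let $\mathbf 1_a$ be the indicator of $x_j=a$. Merging all other values of feature $j$, we see from (T3) that $Z_i(\mathbf 1_ah)$ depends on $x_j$ only through $\mathbf 1_a$. Thus
\[
\partial_jZ_i(\mathbf 1_ah)=(\partial_j\mathbf 1_a)\,h_a\qquad\text{for some }h_a\in\F(N\setminus\{j\}).
\]
The sum over $a$ is $\partial_jZ_ih$, which vanishes by locality. Up to scaling, the only linear relation among the functions $\partial_j\mathbf 1_a$ is that they sum to zero. So all the $h_a$ are equal. In other words, $\partial_jZ_i=\partial_j\otimes Z'$ for an operator $Z'$ on the other coordinates.

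Now view $\Pi_UZ_i$ as an element of $\bigotimes_j\operatorname{End}(\mathbb R^{\X_j})$. For each $j\in U$ it equals $\Pi_U\partial_jZ_i$, so it has $\partial_j$ as its $j$th tensor factor. Hence it is $\partial_U\otimes M$ for some operator $M$ on $\F(-U)$. The range of $\Pi_U$ consists of functions of $\mathbf x_U$, so $M$ takes values in the constants. This proves \eqref{eq:structure}. The functional is unique because $\partial_U\ne0$.

\smallskip
\emph{Step 2: $\mu_U^P$ depends on $P$ only through $P_{-U}$.}
Let $P'$ be a law with $P'_{-U}=P_{-U}$, possibly with other sets of values for the features in $U$. Define a third law, in which each feature $j\in U$ takes pairs $(x_j,x_j')$ as values, by
\[
P''(\mathbf x_U,\mathbf x_U',\mathbf x_{-U})=\frac{P(\mathbf x_U,\mathbf x_{-U})\,P'(\mathbf x'_U,\mathbf x_{-U})}{P_{-U}(\mathbf x_{-U})}.
\]
Both $P$ and $P'$ arise from $P''$ by merging values of features in $U$. The operators $Z_i$, $\Pi_U$ and $\partial_U$ commute with merging. So \eqref{eq:structure} gives $\mu^P_U=\mu^{P''}_U=\mu^{P'}_U$.

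\smallskip
\emph{Step 3: isolating one functional.}
Suppose $Z_i^P\ne0$. Since the $\Pi_U$ sum to $I$, there is a maximal $U$ with $\mu:=\mu_U^P\ne0$. Let $Q$ be the law under which the features in $U$ are independent fair signs $s_j$, and the others have law $P_{-U}$ independently of them. Put $\chi=\prod_{j\in U}s_j$. We claim that, in $L^2(Q)$,
\begin{equation}\label{eq:test}
\langle\chi,Z_i^Q(\chi g)\rangle=\mu(g)\qquad(g\in\F(-U)).
\end{equation}
Expand $Z_i^Q=\sum_V\Pi_VZ_i^Q$. A term with $V\not\supseteq U$ does not depend on one of the signs, so it is orthogonal to $\chi$. If $V\supseteq U$, then $Q_{-V}=P_{-V}$, so $\mu_V^Q=\mu_V^P$ by Step 2. This functional vanishes unless $V=U$, and \eqref{eq:test} follows.

Next, $\mu(1)=0$. If $i\notin U$, this follows from $Z_i^Q\chi=0$. If $i\in U$, the numbers $\langle\chi,Z_j^Q\chi\rangle$ for $j\in U$ are equal by (T1), and they sum to zero. We may therefore choose $g$ of mean zero with $\mu(g)\ne0$.

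\smallskip
\emph{Step 4: amplification.}
Write the $m$ groups of $Q^{\otimes m}$ as $(\mathbf s^{(l)},\mathbf X^{(l)}_{-U})$, and let
\[
f=\chi(\mathbf s^{(1)})\sum_{l=1}^mg(\mathbf X_{-U}^{(l)}).
\]
Then $f\in\F_d$ with $d=|N|$, and $\Var f=m\|g\|^2$. Let $\eps$ be the indicator of the first copy of feature $i$ if $i\in U$, and of all its copies otherwise. By (T1), (T2) and the null-player property,
\[
Z_\eps f=\sum_{l=1}^m\big(Z_i^Q(\chi g)\big)(\mathbf s^{(1)},\mathbf X^{(l)}_{-U}).
\]
Each pair $(\mathbf s^{(1)},\mathbf X^{(l)}_{-U})$ has law $Q$. So \eqref{eq:test} gives $\langle\chi(\mathbf s^{(1)}),Z_\eps f\rangle=m\mu(g)$, and
\[
K_d(B^{Q^{\otimes m}})+K_d(\Psi^{Q^{\otimes m}})\ge\sqrt m\,\frac{|\mu(g)|}{\|g\|}.
\]
The second term is bounded and the first is at least one. The theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}
We work with complex-valued functions. Let $G_i=W^{-1}\partial_iW$. These are commuting projections. Each $G_i$ kills $\F(N\setminus\{i\})$, and $\E G_if=R_N\partial_iWf=0$.

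\smallskip
\emph{Step 1: a formula for $G_i$.}
Let $C_T$ integrate the coordinates in $T$ against $\kappa_T$, and let $M_i=\sum_{T\ni i}C_T$. We claim that $I-G_i=M_i$, that is, $WM_i=R_iW$. Applying $\Pi_S$, we must show that $\partial_SE_{-S}M_i$ is zero if $i\in S$, and equals $\partial_SE_{-S}$ otherwise. The operator $\partial_S$ commutes with $E_{-S}$ and kills the terms with $T\cap S\neq\varnothing$. This settles the case $i\in S$. If $i\notin S$, the remaining terms integrate the coordinates outside $S$ against
\[
\sum_{i\in T\subseteq-S}\kappa_T\otimes P_{-(S\cup T)}=P_{-S}.
\]
The equality is \eqref{eq:cumulant}, with the partitions grouped by the block containing $i$.

\smallskip
\emph{Step 2: the quadratic form of $G_i$.}
Fix $f$, and put $t_j=\|\partial_jf\|_j$ and $h=\partial_if$. Since $G_if=G_ih$ and $\E G_i(h\bar f)=0$,
\[
\langle G_if,f\rangle=\E\big[M_i(h\bar f)-\bar fM_ih\big]
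=\sum_{T\ni i}\iint h(\mathbf x')\,\overline{\big(f(\mathbf x')-f(\mathbf x)\big)}\ \kappa_T(d\mathbf z)\,P(d\mathbf x),
\]
where $\mathbf x'=(\mathbf z,\mathbf x_{-T})$. The term $T=\{i\}$ equals $t_i^2$, because $R_ih=0$.

Let $|T|\ge2$, and draw $(\mathbf z,\mathbf x)$ from $\pi_T\otimes P$. By \eqref{eq:norms}, $h(\mathbf x')$ has $L^2$-norm at most $b^{-|T|/2}t_i$. Pass from $\mathbf x$ to $\mathbf x'$ one coordinate at a time. The step that changes coordinate $j$ alters $f$ by the difference of two values of $\partial_jf$. These have norms $\|\partial_jf\|_V$ and $\|\partial_jf\|_{V\cup\{j\}}$ for some $V\subseteq T\setminus\{j\}$. By \eqref{eq:norms} again, $f(\mathbf x')-f(\mathbf x)$ has norm at most $2b^{-|T|/2}\sum_{j\in T}t_j$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:form}
\sum_i\big|\langle G_if,f\rangle-t_i^2\big|\le\sum_{|T|\ge2}2b^{-|T|}\max\frac{|\kappa_T|}{\pi_T}\Big(\sum_{j\in T}t_j\Big)^2\le\eta\sum_jt_j^2 .
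\end{equation}

\smallskip
\emph{Step 3: imaginary powers.}
Fix $\eps\in[-1,1]^N$ and $0<\rho<(1-\eta)/(1+\eta)$. For complex $\zeta$ with $|\zeta|\le\rho$, let
\[
H_\zeta=\sum_i(1+\zeta\eps_i)G_i ,
\]
acting on the functions of mean zero. By \eqref{eq:form},
\[
\operatorname{Re}\langle H_\zeta f,f\rangle\ge\big(1-\rho-(1+\rho)\eta\big)\sum_jt_j^2\ge0 .
\]
The functions of mean zero form the direct sum of the spaces $W^{-1}\operatorname{ran}\Pi_S$ with $S\ne\varnothing$. On such a space, $H_\zeta$ is multiplication by $|S|+\zeta\sum_{i\in S}\eps_i$, which has positive real part.

Von Neumann's inequality \cite{vN}, applied to the contraction $(I-H_\zeta)(I+H_\zeta)^{-1}$, gives $\|\psi(H_\zeta)\|\le\sup|\psi|$ for every bounded holomorphic $\psi$ on the open right half-plane. For $\psi(w)=w^{\pm\mathrm i/\pi}$, where $\mathrm i=\sqrt{-1}$, the supremum is $e^{1/2}$. Comparing eigenvalues,
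\[
F(\zeta):=(I+\zeta\Psi_\eps)^{\mathrm i/\pi}=H_\zeta^{\mathrm i/\pi}H_0^{-\mathrm i/\pi},\qquad\text{so }\|F(\zeta)\|\le e\ \text{ for }|\zeta|\le\rho .
\]
The function $F$ is holomorphic in the unit disc, with $F'(0)=\frac{\mathrm i}\pi\Psi_\eps$. Cauchy's estimate gives $\|\Psi_\eps\|\le e\pi/\rho<9/\rho$. Let $\rho$ tend to $(1-\eta)/(1+\eta)$. \qed

\subsection{Computations for Examples~\ref{ex:marginal} and~\ref{ex:sharp}}\label{app:ex}
For \eqref{eq:expME}, let $g_l=1-\frac r4(Y_lY_l'-r)$ and $F=s\prod_lg_l$. Then $\Var F\le(1+r^2/16)^m$. The marginal game of $F$ vanishes on coalitions without $s$. On the others it is $s$ times the product of the marginal games of the $g_l$. The $l$th factor has mean $1+r^2/4$ if the coalition separates the $l$th pair, and mean $1$ otherwise.

By Owen's formula \cite{Owen}, a Shapley value is the integral over $t\in[0,1]$ of the expected contribution to a coalition that contains each other player independently with probability $t$. Restricting to $t\in[\frac14,\frac34]$ gives
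\[
\langle s,\varphi_s^{\ME}F\rangle=\int_0^1\Big(1+\frac{t(1-t)r^2}2\Big)^mdt\ge\frac12\Big(1+\frac{3r^2}{32}\Big)^m .
\]
Since $(1+3r^2/32)^2\ge(1+r^2/9)(1+r^2/16)$ for $|r|\le1$, this proves \eqref{eq:expME}.

For Example~\ref{ex:sharp}, let $g=y(1-y')$ on one pair of bits $(y,y')$, so that $\|g\|=\sqrt\delta$. Let $\Gamma_t=W^{-1}\big(\sum_St^{|S|}\Pi_S\big)W$ on that pair. The first-order part of $Wg$ is
\[
w=(1-\E y')(y-\E y)-(\E y)(y'-\E y'),
\]
and $\|w\|\to\sqrt2/9$ as $\delta\to0$. Since $W$ fixes $\F_1$,
\[
\Gamma_tg=t(1-t)w+t^2g+(1-t^2)\delta .
\]
Put $h=w/\|w\|$ and $p(t)=\langle\Gamma_tg,h\rangle$. Then $p(t)\ge t(1-t)\|w\|-\sqrt\delta$, which is at least $\frac1{50}$ on $[\frac14,\frac34]$ when $\delta$ is small.

By \eqref{eq:W}, $W$ is a tensor product over independent groups. So for $F=s\,g^{\otimes m}$ we have $\Psi_sF=s\int_0^1(\Gamma_tg)^{\otimes m}dt$. For even $m$,
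\[
\langle\Psi_sF,s\,h^{\otimes m}\rangle=\int_0^1p(t)^mdt\ge\tfrac12\,50^{-m},\qquad\text{while }\Var F=\delta^m .
\]
This gives the stated bound.

\begin{thebibliography}{99}

\bibitem{AW} R.~Adamczak and P.~Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields}, 162, 2015.

\bibitem{AT} F.~Avram and M.~S. Taqqu. Noncentral limit theorems and Appell polynomials. \emph{Ann. Probab.}, 15, 1987.

\bibitem{Benard} C.~B\'enard. Tree ensemble explainability through the Hoeffding functional decomposition and TreeHFD algorithm. \emph{NeurIPS}, 2025. arXiv:2510.24815.

\bibitem{BDS} C.~B\'enard, S.~Da~Veiga, and E.~Scornet. Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. \emph{Biometrika}, 109, 2022.

\bibitem{Chen} H.~Chen, J.~D. Janizek, S.~Lundberg, and S.-I. Lee. True to the model or true to the data? arXiv:2006.16234, 2020.

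\bibitem{DV} G.~Dore and A.~Venni. On the closedness of the sum of two closed operators. \emph{Math. Z.}, 196, 1987.

\bibitem{FMKR} K.~Filom, A.~Miroshnikov, K.~Kotsiopoulos, and A.~Ravi~Kannan. On marginal feature attributions of tree-based models. arXiv:2302.08434, 2023.

\bibitem{GSS} F.~G\"otze, H.~Sambale, and A.~Sinulis. Higher order concentration for functions of weakly dependent random variables. \emph{Electron. J. Probab.}, 24, 2019.

\bibitem{HMW} M.~Hiabu, J.~T. Meyer, and M.~N. Wright. Unifying local and global model explanations by functional decomposition of low dimensional structures. \emph{AISTATS}, 2023.

\bibitem{Hooker} G.~Hooker. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. \emph{J. Comput. Graph. Statist.}, 16, 2007.

\bibitem{Janzing} D.~Janzing, L.~Minorics, and P.~Bl\"obaum. Feature relevance quantification in explainable AI: a causal problem. \emph{AISTATS}, 2020.

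\bibitem{Lundberg} S.~M. Lundberg et al. From local explanations to global understanding with explainable AI for trees. \emph{Nature Machine Intelligence}, 2, 2020.

\bibitem{MKFR} A.~Miroshnikov, K.~Kotsiopoulos, K.~Filom, and A.~Ravi~Kannan. Stability theory of game-theoretic group feature explanations for machine learning models. arXiv:2102.10878, 2021.

\bibitem{MS} E.~Mossel and A.~Sly. Exact thresholds for Ising--Gibbs samplers on general graphs. \emph{Ann. Probab.}, 41, 2013.

\bibitem{NW} A.~Nadel and R.~Wettenstein. From decision trees to Boolean logic: a fast and unified SHAP algorithm. \emph{AAAI}, 2026. arXiv:2511.09376.

\bibitem{vN} J.~von Neumann. Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes. \emph{Math. Nachr.}, 4, 1951.

\bibitem{Owen} G.~Owen. Multilinear extensions of games. \emph{Management Sci.}, 18, 1972.

\bibitem{Shapley} L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, 1953.

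\bibitem{Slack} D.~Slack, S.~Hilgard, E.~Jia, S.~Singh, and H.~Lakkaraju. Fooling LIME and SHAP: adversarial attacks on post hoc explanation methods. \emph{AIES}, 2020.

\bibitem{Sprumont} Y.~Sprumont. Ordinal cost sharing. \emph{J. Econom. Theory}, 81, 1998.

\bibitem{Stone} C.~J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Ann. Statist.}, 22, 1994.

\bibitem{Streitberg} B.~Streitberg. Lancaster interactions revisited. \emph{Ann. Statist.}, 18, 1990.

\bibitem{WNB} R.~Wettenstein, A.~Nadel, and U.~Boker. WOODELF-HD: efficient Background SHAP for high-depth decision trees. arXiv:2604.10569, 2026.

\end{thebibliography}

\end{document}
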